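# A Short Proof for Private Proximal-PL Federated Learning Without a Trusted Server

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Lowy, Ghafelebashi and Razaviyayn (2023), which bounds the excess risk of noisy proximal SGD for federated learning with heterogeneous data and non-convex *Proximal Polyak-Łojasiewicz* (PPL) losses. Its proof treats each update as an instance of objective perturbation and bounds how far the privacy noise moves the update. We show that this distance is never needed. The quantity controlled by the PPL inequality is a *concave* function of the gradient, so Jensen's inequality removes the noise from it. The analysis of one round becomes two displays, which cover both inter-silo record-level and shuffle differential privacy. When all silos participate, we obtain the theorem exactly as stated. When only some participate, we show that the stated bounds are false in general, for every algorithm, and the same proof gives corrected bounds.

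## 1 INTRODUCTION

In federated learning (FL), several silos, such as hospitals, train a common model while each keeps its own records. Their messages can still reveal those records, so one asks for *differential privacy* (DP) (Dwork et al., 2006). Two forms of DP avoid trusting the server. *Inter-silo record-level DP* (ISRL-DP) requires everything that a silo sends to be private. *Shuffle DP* (SDP) requires privacy only after a trusted shuffler has mixed the messages.

**Problem setup:** Silo $i\in[N]$ holds $n$ records $X_i\sim\mathcal D_i^n$. All records are independent, and the distributions $\mathcal D_i$ may differ. For a loss $f(w,x)=f^0(w,x)+f^1(w)$, put $F_i^0(w):=\mathbb E_{x\sim\mathcal D_i}f^0(w,x)$ and $F^0:=\frac1N\sum_iF_i^0$. The goal is to solve
$$\min_{w\in\mathbb R^d}\ \big\{F(w):=F^0(w)+f^1(w)\big\}$$
privately, when $M$ of the $N$ silos are available in each round. The *excess risk* of an output $w$ is $\mathbb EF(w)-F^*$, where $F^*:=\inf F$.

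**Contributions and Related Work:** Private FL without a trusted server is well understood for convex losses (Lowy and Razaviyayn, 2023; Gao et al., 2024). Lowy, Ghafelebashi and Razaviyayn (2023), henceforth LGR, replace convexity by the PPL inequality of Karimi et al. (2016). Their main result, Theorem 2.1, says that noisy proximal SGD attains the strongly convex, i.i.d. rates up to logarithms and powers of the condition number. We ask:

> **Question 1.** Must a proof of this theorem control how the proximal step responds to noise?
>
> **Question 2.** Does the theorem hold for all $M\le N$, as stated?

Our **first contribution**, in Section 2.1, is a proof that answers Question 1 negatively. LGR introduce a second, noiseless proximal step. They bound its distance to the actual step by a stability lemma for strongly convex minimization, and then convert that distance back into function values. Our proof has *no second step, no stability lemma, and no appeal to strong convexity or non-expansiveness*. Its only input from optimization theory is the quadratic upper bound for smooth functions.

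Our **second contribution**, in Section 2.2, answers Question 2 negatively. For $M<N$, the statement needs a term for the variance of silo sampling. Its SDP bound also needs $\min\{N,\kappa M\}$ in place of $N$, where $\kappa$ is the condition number. We prove the theorem with these two corrections, and show that neither can be omitted, whatever the algorithm. Both disappear when $M=N$. The counterexamples play no role in the proof of the upper bound.

Appendix A credits the ingredients of the proof and compares it with other analyses.

### 1.1 Preliminaries

**Differential Privacy:** A randomized map $\mathcal A$ is *$(\epsilon,\delta)$-DP* if
$$\mathbb P(\mathcal A(X)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(X')\in E)+\delta\tag{1}$$
for all events $E$ and all databases $X,X'$ that differ in one record. An FL algorithm is *ISRL-DP* if the transcript of each silo $i$ is DP as a function of $X_i$, with the other silos' data and messages held fixed. It is *SDP* if the shuffled messages, from which the output is computed, are DP as a function of $(X_1,\dots,X_N)$. Appendix B states the three standard DP facts that we use.

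**Notation and Assumptions:** The norm is Euclidean, $\lesssim$ hides absolute constants, and $\widetilde{\mathcal O}$ hides logarithmic factors. Let
$$\operatorname{prox}_{\eta f^1}(z):=\arg\min_y\big\{\eta f^1(y)+\tfrac12\|y-z\|^2\big\},\qquad \mathcal W:=\{w:f^1(w)<\infty\}.$$
Fix $w_0\in\mathcal W$ and $\Delta\ge F(w_0)-F^*$. All of our assumptions are those of LGR.

**Assumption 1.** Each $f^0(\cdot,x)$ is bounded below, $\beta$-smooth, and $L$-Lipschitz on $\mathcal W$, in the sense that $\|\nabla f^0(w,x)\|\le L$ there.

**Assumption 2.** The function $f^1$ is convex, closed and proper.

**Assumption 3.** The sets $S_0,S_1,\dots$ of available silos (the *schedule*) are uniformly random $M$-subsets of $[N]$, independent of each other and of the data.

The variance due to silo sampling is
$$\tau^2:=\sup_{w\in\mathcal W}\ \mathbb E\Big\|\frac1M\sum_{i\in S_0}\nabla F_i^0(w)-\nabla F^0(w)\Big\|^2 .$$
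It is zero if $M=N$, however heterogeneous the data are. It is also zero for every $M$ if the $\mathcal D_i$ coincide.

## 2 ANALYSIS FOR PROXIMAL-PL LOSSES

### 2.1 Noisy Prox-SGD for Heterogeneous FL

LGR's algorithm runs for $R\le n$ rounds with batch size $K:=\lfloor n/R\rfloor$. In round $r$, each silo in $S_r$ picks $K$ of its unused records at random. Let $g_r$ be the average of the $MK$ gradients $\nabla f^0(w_r,x)$ at these records. The server receives a private estimate $\tilde g_r$ of $g_r$ and sets
$$w_{r+1}:=\operatorname{prox}_{f^1/(2\beta)}\Big(w_r-\frac{\tilde g_r}{2\beta}\Big).$$
For ISRL-DP, each silo adds $\mathcal N(0,\sigma^2I_d)$ to its own average gradient, and the server averages the messages. For SDP, the gradients are summed by the shuffle protocol $\mathcal P_{\rm vec}$ of Cheu et al. (2022), and the server divides by $MK$. Both estimates are unbiased given the batch.

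For $w\in\mathcal W$ and $v\in\mathbb R^d$, define
$$\Phi_w(v):=\min_y\Big[\langle v,y-w\rangle+\frac\beta2\|y-w\|^2+f^1(y)-f^1(w)\Big].$$
Let $\mathcal S$ be a batch of $K$ independent samples from each of $M$ uniformly chosen silos. Write $\widehat F_{\mathcal S}=\widehat F^0_{\mathcal S}+f^1$ for the average loss on $\mathcal S$, and let $\kappa:=\beta/\mu$.

**Assumption 4** ($\mu$-PPL in expectation). For all $w\in\mathcal W$,
$$\mathbb E\big[\widehat F_{\mathcal S}(w)-\inf\widehat F_{\mathcal S}\big]\le-\kappa\,\mathbb E\,\Phi_w\big(\nabla\widehat F^0_{\mathcal S}(w)\big).$$

We take $\kappa\ge1$. Nothing is lost: smoothness gives $-\Phi_w(\nabla\widehat F^0_{\mathcal S}(w))\le\widehat F_{\mathcal S}(w)-\inf\widehat F_{\mathcal S}$, so $\kappa<1$ would force $F$ to be constant on $\mathcal W$.

**Theorem 2.1** (Noisy Prox-SGD). *Grant Assumptions 1–4. Let $0<\epsilon\le\min\{8\ln(1/\delta),15\}$, $\delta\in(0,1/2)$, and*
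$$n\ge R:=\big\lceil2\kappa\ln(e+\mu\Delta Mn/L^2)\big\rceil=\widetilde{\mathcal O}(\kappa).$$
*With the noise levels given in Appendix C:*

1. *ISRL-DP Prox-SGD is $(\epsilon,\delta)$-ISRL-DP, and*
$$\mathbb EF(w_R)-F^*\le\widetilde{\mathcal O}\left(\frac{L^2}\mu\Big(\frac{\kappa^2d\ln(1/\delta)}{\epsilon^2n^2M}+\frac\kappa{Mn}\Big)\right)+\frac{\tau^2}\mu.\tag{2}$$
2. *If $M\ge N\min(\epsilon/2,1)$, then SDP Prox-SGD is $(\epsilon,\delta)$-SDP, and*
$$\mathbb EF(w_R)-F^*\le\widetilde{\mathcal O}\left(\frac{L^2}\mu\Big(\frac{\kappa^2d\ln^2(d/\delta)}{\epsilon^2n^2\min\{N,\kappa M\}^2}+\frac\kappa{Mn}\Big)\right)+\frac{\tau^2}\mu.\tag{3}$$

**Remark 2.1** (Comparison with LGR). LGR state (2) and (3) without $\tau^2/\mu$, and with $N$ in place of $\min\{N,\kappa M\}$. The statements agree when $M=N$, which is the case used in their near-optimality claims. For $M<N$, we recover their ISRL-DP bound whenever $\tau^2\lesssim\kappa L^2/(Mn)$, and their SDP bound if also $N=\widetilde{\mathcal O}(\kappa M)$. Section 2.2 shows that some restriction of each kind is unavoidable.

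The following lemma replaces the objective perturbation analysis.

**Lemma 2.1** (One Round). *Fix $w\in\mathcal W$ and let $g:=\nabla\widehat F^0_{\mathcal S}(w)$. Let $\tilde g$ be any square-integrable random vector with $\mathbb E[\tilde g\mid\mathcal S]=g$, and put $\xi:=\tilde g-\nabla F^0(w)$. Then $w^+:=\operatorname{prox}_{f^1/(2\beta)}(w-\tilde g/(2\beta))$ satisfies*
$$\mathbb EF(w^+)-F^*\le\Big(1-\frac1{2\kappa}\Big)\big(F(w)-F^*\big)+\frac{\mathbb E\|\xi\|^2}{2\beta}.$$

*Proof.* By definition, $w^+$ minimizes $q(z):=\langle\tilde g,z-w\rangle+\beta\|z-w\|^2+f^1(z)-f^1(w)$. Hence
$$F(w^+)-F(w)-\frac{\|\xi\|^2}{2\beta}\ \le\ q(w^+)\ =\ \min_y\,q\Big(\frac{w+y}2\Big)\ \le\ \frac12\Phi_w(\tilde g).\tag{4}$$
The first inequality is smoothness of $F^0$ together with $-\langle\xi,s\rangle\le\frac1{2\beta}\|\xi\|^2+\frac\beta2\|s\|^2$ for $s=w^+-w$. The last is $f^1(\frac{w+y}2)\le\frac12f^1(w)+\frac12f^1(y)$.

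The function $\Phi_w$ is a minimum of affine functions, so it is concave. Jensen's inequality given $\mathcal S$, Assumption 4, and $\mathbb E\inf\widehat F_{\mathcal S}\le F^*$ yield, in turn,
$$\mathbb E\,\Phi_w(\tilde g)\ \le\ \mathbb E\,\Phi_w(g)\ \le\ -\frac1\kappa\,\mathbb E\big[\widehat F_{\mathcal S}(w)-\inf\widehat F_{\mathcal S}\big]\ \le\ -\frac{F(w)-F^*}\kappa.\tag{5}$$
Take expectations in (4) and apply (5). ∎

What remains is to calibrate the noise, compute $\mathbb E\|\xi\|^2$, and sum a geometric series. Appendix C does this.

**Remark 2.2** (Stability Is Not Used). The proof of Lemma 2.1 works in any norm, with $w^+$ a minimizer of $q$ and $\xi$ measured in the dual norm. For the $\ell_1$ norm, that minimizer can jump as $\tilde g$ varies, so the lemma holds even where stability fails. The noise may also depend on the batch, as the rounding noise of $\mathcal P_{\rm vec}$ does.

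### 2.2 Lower Bounds for Partial Participation

Take $f^0(w,x)=\frac12\|w-x\|^2$, with records in the unit ball and $f^1$ the indicator function of that ball. The assumptions hold for every $M$ and $K$ with $L=2$ and $\beta=\mu=1$. Indeed, the quadratic model is exact, so Assumption 4 is an equality. If $m$ is the average of the silo means, then
$$F(w)-F^*=\tfrac12\|w-m\|^2\qquad(w\in\mathcal W).\tag{6}$$

Two silos already show that (2) needs the term $\tau^2/\mu$. Let $d=M=1$ and $N=2$, and let the silos hold only copies of $+1$ and $-1$, respectively. The last ISRL-DP iterate is the projection of $a\pm\frac12$ onto $[-1,1]$. Here $a$ depends only on the previous iterate and the Gaussian noise, and the sign is uniform and independent of $a$. At least one sign gives $|w_R|\ge\frac12$. The excess risk is therefore at least $1/16$ for all $n$, $K$, $\sigma$ and $R\ge1$, whereas LGR's bound tends to zero as $n\to\infty$.

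No other algorithm attains the stated bounds either.

**Theorem 2.2** (Lower Bounds). *Consider the loss above. Let $n$ be a sufficiently large perfect square, $M=1$, $\epsilon=2/N$, $\delta=n^{-5}$ and $R\le n^{1/7}$.*

1. *If $d=1$ and $N=\sqrt n$, then every $R$-round algorithm has excess risk at least $1/(4\sqrt n)$ for some $\mathcal D_1,\dots,\mathcal D_N$.*
2. *If $d=n^{3/2}$ and $N=2n$, then every $R$-round $(\epsilon,\delta)$-SDP algorithm has excess risk at least $1/7$ for some $\mathcal D_1=\dots=\mathcal D_N$.*

The proof is in Appendix D. Both settings satisfy LGR's hypotheses. Their bounds would give $\widetilde{\mathcal O}(1/n)$ in the first and $\widetilde{\mathcal O}(1/\sqrt n)$ in the second, in polylogarithmically many rounds.

The two failures correspond to two steps of the original proof. Its variance computation omits the offset $\nabla F_i^0-\nabla F^0$ shared by all records of a sampled silo. Its SDP argument uses amplification by sampling silos, which requires privacy when a silo's whole batch is replaced, while $\mathcal P_{\rm vec}$ protects one record. We instead use the sampling of records within a silo.

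## 3 CONCLUDING REMARKS AND OPEN QUESTIONS

Unbiased noise can only increase the expected decrease $-\Phi_w$ promised by the proximal model. Its entire cost is thus the variance term in (4), and it need not be tracked through the proximal operator. Theorem 2.2 shows that the corrections for $M<N$ cannot be dropped, but we do not claim that they are tight in every regime. It would be interesting to determine the optimal risk as a function of $M$, $N$, $R$ and $\kappa$.

# SUPPLEMENTARY MATERIAL

## A Further Discussion of Related Work

**Sources of the argument:** The algorithm, assumptions and rates are LGR's, as are the one-pass privacy argument and the first inequality in (4). The last inequality in (4) is a case of Lemma 1 of Karimi et al. (2016). We prove it by the familiar device of testing the model along a segment (e.g. Nesterov, 2013).

The Jensen step is a form of a standard principle in convex stochastic optimization: centered noise vanishes in expectation against a comparator that does not depend on it (e.g. Lan, 2012; Condat and Richtárik, 2026). Our contribution is to apply it to the value $\Phi_w$ in the PPL inequality, which makes the perturbation analysis unnecessary.

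**Noisy proximal methods under the PPL condition:** The following works assume the PPL inequality for the objective itself, rather than Assumption 4.

- Kim et al. (2021) are closest in approach, since they also compare the noisy and exact model values. They bound the absolute difference by the diameter of the domain times the norm of the error. This is first order in the noise and does not give the rates above. Concavity shows that the one direction we need costs nothing in expectation.
- Reddi et al. (2016) and Li and Li (2018) analyze variance-reduced methods by comparing each update with an auxiliary exact-gradient update.
- Fatkhullin and He (2024) allow arbitrary batch sizes and Bregman geometries, using a Lyapunov function built from the objective and its Moreau envelope.

**Partial participation:** Terms like $\tau^2$ are standard in FL, and one appears in LGR's own result for empirical risk. Hasircioglu and Gündüz (2022) study how client sampling interacts with record-level privacy. Part 2 of Theorem 2.2 uses the fingerprinting method (Bun et al., 2014), and inequality (8) below is a form of the fingerprinting lemma of Bun et al. (2017).

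## B Differential Privacy Building Blocks

**Fact B.1** (Gaussian Mechanism; Bun and Steinke, 2016). *Adding $\mathcal N(0,\sigma^2I_d)$ to a query of $\ell_2$-sensitivity $s$ is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP, where $\rho=s^2/(2\sigma^2)$.*

**Fact B.2** (Shuffle Summation; Cheu et al., 2022). *For $0<\epsilon_0\le15$ and $\delta_0\in(0,1/2)$, there is an $(\epsilon_0,\delta_0)$-SDP protocol $\mathcal P_{\rm vec}$ for summing vectors in $\mathbb R^d$ of norm at most $L$. On every input it is unbiased, with mean squared error $\mathcal O(dL^2\ln^2(d/\delta_0)/\epsilon_0^2)$.*

**Fact B.3** (Subsampling; Balle et al., 2018). *Running an $(\epsilon_0,\delta_0)$-DP algorithm on $\gamma n$ of $n$ records, drawn uniformly without replacement, is $(\ln(1+\gamma(e^{\epsilon_0}-1)),\gamma\delta_0)$-DP.*

Fact B.3 is needed only for SDP with $M<N/4$.

## C Proof of Theorem 2.1

For ISRL-DP, take $\sigma^2:=32L^2\ln(1/\delta)/(\epsilon^2K^2)$. For SDP, run $\mathcal P_{\rm vec}$ with parameters $(\epsilon_0,\delta/2)$, where
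$$\epsilon_0:=\frac\epsilon{2p},\qquad p:=\min\Big\{\frac12,\ \frac{2M}N+\frac{2\ln(2/\delta)}R\Big\}.$$
We prove a version for any number of rounds, which also covers the values of $R$ used by LGR.

**Theorem C.1** (Precise Version of Theorem 2.1). *Under the hypotheses of Theorem 2.1, but with any $R\in[n]$, the privacy claims hold and*
$$\mathbb EF(w_R)-F^*\le\Delta e^{-R/(2\kappa)}+\frac1\mu\Big(\nu^2+\frac{2L^2R}{Mn}+\tau^2\Big),\tag{7}$$
*where*
$$\nu^2=\frac{128L^2R^2d\ln(1/\delta)}{\epsilon^2n^2M}\ \ \text{for ISRL-DP},\qquad\nu^2\lesssim\Big(\frac{pR}M\Big)^2\frac{L^2d\ln^2(d/\delta)}{\epsilon^2n^2}\ \ \text{for SDP}.$$

Theorem 2.1 follows, because its choice of $R$ gives $\Delta e^{-R/(2\kappa)}\le L^2/(\mu Mn)$ and
$$\frac{pR}M\le\frac{2R}N+\frac{2\ln(2/\delta)}M=\widetilde{\mathcal O}\Big(\frac\kappa{\min\{N,\kappa M\}}\Big).$$

*Proof.* **Privacy:** Fix the schedule and the sampled indices. They are independent of the data, so averaging over them preserves (1). A changed record is read in at most one round. Earlier rounds are unaffected, and later rounds are post-processing. The transcript therefore has the privacy parameters of a single round.

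For ISRL-DP, a silo's average gradient has sensitivity $2L/K$. Fact B.1 applies with $\rho=\epsilon^2/(16\ln(1/\delta))\le\epsilon/2$ and $2\sqrt{\rho\ln(1/\delta)}=\epsilon/2$. For SDP with $p=1/2$, which includes $M=N$, Fact B.2 applies with $\epsilon_0=\epsilon$.

Now suppose $p<1/2$. Then $M<N$, so the hypothesis on $M$ gives $\epsilon\le2M/N\le p$, and hence $\epsilon_0\le1/2$. The silo holding the changed record is active in $T\sim\mathrm{Bin}(R,M/N)$ rounds. Markov's inequality for $2^T$ gives
$$\mathbb P(T>pR)\le2^{-pR}(1+M/N)^R\le e^{-pR/2+RM/N}=\delta/2.$$
Fix only the schedule, with $T\le pR$. The transcript is an $(\epsilon_0,\delta/2)$-DP function of the $TK\le pn$ records that this silo draws, and these form a uniform sample without replacement. By Fact B.3 and $p(e^{\epsilon_0}-1)\le2p\epsilon_0=\epsilon$, it is $(\epsilon,\delta/2)$-DP. The remaining schedules add at most $\delta/2$.

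**Excess loss:** Condition on everything used before round $r$. This fixes $w_r$. The new batch consists of unused records, so it has the law of $\mathcal S$, and Lemma 2.1 applies. With $\bar g_r:=\frac1M\sum_{i\in S_r}\nabla F_i^0(w_r)$, write
$$\xi=(\tilde g_r-g_r)+(g_r-\bar g_r)+\big(\bar g_r-\nabla F^0(w_r)\big).$$
Since $K\ge n/(2R)$:

- The first term is centered given $S_r$ and the batch. Its second moment is $d\sigma^2/M$ for ISRL-DP, and is the error in Fact B.2 divided by $(MK)^2$ for SDP. In both cases it is at most $\nu^2$.
- Given $S_r$, the second term is an average of $MK$ independent centered vectors, each of variance at most $L^2$. Its second moment is at most $2L^2R/(Mn)$.
- The third term is determined by $S_r$, and has second moment at most $\tau^2$.

The three terms are thus orthogonal, and $\mathbb E\|\xi\|^2\le V:=\nu^2+2L^2R/(Mn)+\tau^2$. Lemma 2.1 gives
$$\mathbb EF(w_{r+1})-F^*\le\Big(1-\frac1{2\kappa}\Big)\big(\mathbb EF(w_r)-F^*\big)+\frac V{2\beta}.$$
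Iterating, and using $\sum_{k\ge0}(1-\frac1{2\kappa})^k=2\beta/\mu$, proves (7). ∎

## D Proof of Theorem 2.2

Let $U:=\bigcup_{r<R}S_r$, so that $|U|\le R$. Given the schedule, the output depends only on the data of silos in $U$ and on the algorithm's randomness. In each part we bound the average risk over a random instance, so some fixed instance has at least that risk.

**Part 1.** Let $\mathcal D_i$ be the point mass at $s_i$, where $s_1,\dots,s_N$ are independent uniform signs. Condition on the schedule, the signs in $U$, and the algorithm's randomness. The output is then fixed, while $m=\frac1N\sum_is_i$ has variance $(N-|U|)/N^2\ge1/(2N)$. By (6), the average excess risk is at least $1/(4N)$.

**Part 2.** Draw $\theta$ uniformly from $[-1,1]^d$. Let each record be $z_{ij}/\sqrt d$, where $z_{ij}\in\{\pm1\}^d$ has independent coordinates and mean $\theta$. Let $\hat\theta$ be $\sqrt d$ times the output, clipped to $[-1,1]^d$. By (6), the average excess risk is at least $\mathbb E\|\hat\theta-\theta\|^2/(2d)$. Define
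$$Z_i:=\Big\langle\hat\theta-\theta,\ \sum_{j=1}^n(z_{ij}-\theta)\Big\rangle\le4nd .$$

*Accuracy makes these scores large.* Fix the schedule and a coordinate $k$, and let $h(t):=\mathbb E[\hat\theta_k\mid\theta_k=t]$, a polynomial in $t$. Differentiating the likelihood of the records in $U$ gives
$$(1-t^2)h'(t)=\mathbb E\Big[(\hat\theta_k-t)\sum_{i\in U}\sum_{j=1}^n(z_{ijk}-t)\ \Big|\ \theta_k=t\Big].$$
Integration by parts shows that the left side has average
$$2\,\mathbb E[\theta_k\hat\theta_k]\ \ge\ \mathbb E\theta_k^2-\mathbb E(\hat\theta_k-\theta_k)^2$$
over $t\in[-1,1]$. Summing over $k$ and averaging over schedules yields
$$\mathbb E\sum_{i\in U}Z_i\ge\frac d3-\mathbb E\|\hat\theta-\theta\|^2.\tag{8}$$

*Privacy keeps them small.* Define $Z_i'$ like $Z_i$, but with $\hat\theta$ computed after replacing the data of silo $i$ by a fresh sample from the same distribution. Given $\theta$ and that output, $Z_i'$ is a sum of $nd$ independent centered terms, each in an interval of length at most $4$. Hoeffding's inequality gives
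$$\mathbb P(Z_i'>n^{4/3})\le\exp\big(-n^{8/3}/(8nd)\big)=\exp(-n^{1/6}/8).$$
The two databases differ in at most $n$ records, and $\epsilon=1/n$. Applying (1) $n$ times, conditionally on $\theta$ and both databases, gives
$$\mathbb P(Z_i>n^{4/3})\le e\,\mathbb P(Z_i'>n^{4/3})+en\delta=\mathcal O(n^{-4}).$$
Therefore
$$\mathbb E\sum_{i\in U}Z_i\le Rn^{4/3}+4nd\cdot N\cdot\mathcal O(n^{-4})=o(d),$$
because $\frac17+\frac43<\frac32$. By (8), the average excess risk is at least $\frac16-o(1)$, which exceeds $\frac17$ for large $n$. ∎
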